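# Sharp Bounds for Causal Decompositions When an Unmeasured Confounder Acts Alike in Both Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal decomposition analysis asks how far a disparity would fall if one group received an exposure as often as another. The unmeasured confounders suspected in such studies often have no evident connection with group membership. We ask whether a confounder that is distributed alike in both groups, and shifts their log odds of exposure equally, cancels from the decomposition. In general it does not, but its influence is controlled by how much adjusting for it would enlarge the odds ratio between group and exposure. We derive the exact identified set of the disparity reduction for any finite exposure and any integrable outcome, with no separate bound on the confounder's effect on either. Allowing interactions that keep the odds ratio in range does not widen this set. For binary data the set is explicit, and the critical sensitivity parameter solves one scalar equation. For a binary exposure, the width near point identification follows a square-root law whose constant we determine.

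## 1 Introduction

Shen, Visoki, Barzilay and Pimentel (2025) report suicidal ideation in 45% of the sexual minority youth in their sample and in 20% of the heterosexual youth. They estimate that equalizing parental support would remove four percentage points of this gap. Their marginal sensitivity model (MSM) shows that an error of about 9% in the weights could erase the reduction. As a possible source of error, they suggest a hereditary trait that affects both parenting and the child's mental health.

Such a trait may be very strong. Yet it may also be equally common in the two groups and may affect parental support in the same way in each. A decomposition is driven by differences between groups, so it is tempting to think that the trait must cancel. The MSM cannot express this belief. We therefore ask: **exactly how much can a confounder that acts alike in both groups change the disparity reduction?**

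**Methodological contributions.** Our sensitivity parameter is the odds ratio between group and exposure after adjustment for the confounder. Theorem 1 gives the identified set as a pair of convex programs, and Theorem 2 solves them for binary data. Theorem 3 shows that this odds ratio determines the weighted mean squared error of the observed weights exactly, which yields a two-parameter bias bound. Theorem 4 gives the sharp local constant and shows when that simpler bound is loose.

**Substantive contributions.** Symmetry between groups offers little protection by itself. In an example matched to the rates above, the reduction can be explained away once adjustment raises the odds ratio from 2.67 to 2.76. We also show that declaring the confounder allowable can decide whether the estimand is bounded at all.

Section 2 gives notation and related work. Sections 3 and 4 present the model and its amplification, Section 5 gives the example, and Section 6 concludes. Proofs are in the Appendix.

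## 2 Background

### 2.1 Setup and notation

Let $G\in\{0,1\}$ denote the group, $X$ the covariates and $Z$ an exposure with finitely many levels. The outcome is $Y=Y(Z)$, and $U$ is an unmeasured confounder. We assume that both groups are represented at each covariate value of group 1.

We work within a stratum $X=x$ until Corollary 1, and write $\mathbb E$ for expectation given $G=1$ and $X=x$. We assume $\mathbb E|Y|<\infty$. Define

$$p(z)=P(Z=z\mid G=1),\qquad q(z)=P(Z=z\mid G=0),$$

both positive. Let $p_u$ and $q_u$ be the same distributions given $U=u$. The observed and ideal ratio-of-mediator-probability weights are

$$w=q(Z)/p(Z),\qquad w^*=w^*(Z,U)=q_U(Z)/p_U(Z).$$

**Assumption 1 (Ignorability given $U$).** $Y(z)\perp Z\mid G=1,X,U$ for each $z$.

**Assumption 2 (Balance).** $G\perp U\mid X$.

Shen et al., following Park et al. (2023), also use Assumption 2 for allowable confounders.

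### 2.2 Allowable unmeasured confounders

We treat $X$ and $U$ as allowable in the sense of Jackson (2021). The intervention then draws the exposure of a group 1 member from $q_U$. Our model will give $p_u$ and $q_u$ the same support, so the disparity reduction is

$$D=\mathbb E\Big[Y-\sum_z q_U(z)Y(z)\Big]=\mathbb E[(1-w^*)Y].$$

An analysis that ignores $U$ reports $D_{\rm obs}=\mathbb E[(1-w)Y]$. The residual disparity is the observed disparity minus $D$, so bounds on $D$ cover both terms. We will use the identities

$$\mathbb E[w^*\mid U]=1,\qquad \mathbb E[w^*\mid Z]=w, \tag{1}$$

the second of which follows from Assumption 2.

### 2.3 Related literature

**Decomposition and mediation.** Park et al. (2023) give a regression-based sensitivity analysis for decompositions, and Shen et al. bound $w^*/w$. When $G$ is randomized, $D$ has the form of a natural indirect effect. For that setting, Ding and VanderWeele (2016) bound the bias through two maximal risk ratios. Ohnishi and Li (2026) give variance bounds that are sharp for each mediator value separately. Our bounds are attained by a single confounder that reproduces the whole observed distribution.

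**Stochastic interventions.** Levis et al. (2024) and Shen, Bacak and Kennedy (2026) bound the effects of policies whose exposure distribution is identified. Agniel et al. (2026) note that confounding changes the meaning of an odds shift, and leave open an analysis that preserves it. Our policy shifts the true, unobserved odds, and the reference group reveals only the resulting marginal distribution.

**Sensitivity analysis.** Chernozhukov et al. (2022) and Huang and Pimentel (2025) bound bias by Cauchy–Schwarz, taking the variance of the weight error as a free parameter. Attenuation of an odds ratio by an omitted balanced covariate, known as non-collapsibility, is classical (Gail et al. 1984; Neuhaus and Jewell 1993). To our knowledge it has not been used to derive an identified set for a decomposition.

Our duality argument follows the minimax approach to martingale transport of Beiglböck et al. (2013). Its reduction to pairs of points parallels the pairwise signals of Kolotilin et al. (2025).

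## 3 Sensitivity model

Fix a positive function $t$ on the exposure levels. Call $U$ *group-blind with tilt $t$* if

$$q_u(z)\propto t(z)\,p_u(z)\quad\text{for every }u. \tag{2}$$

This is a logistic exposure model with no interaction between $G$ and $U$, in which $\log t$ is the group coefficient. The main effect of $U$ is arbitrary and may even be infinite. Its effect on the potential outcomes is unrestricted. Under (2),

$$w^*=t(Z)/C,\qquad C=\mathbb E[t(Z)\mid U].$$

Let $\mathcal M_0(t)$ be the set of laws that reproduce the observed distribution and satisfy Assumptions 1 and 2 and equation (2).

A larger model $\mathcal M(t)$ permits interaction. It replaces (2) by the requirement that $p_u$ and $q_u$ have the same support, on which

$$1\le \frac{w^*(z,u)}{w^*(z',u)}\le\frac{t(z)}{t(z')}\quad\text{whenever }t(z)\ge t(z'). \tag{3}$$

Thus adjustment for $U$ does not reverse the exposure gap, and $t$ caps its odds ratios.

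A convenient choice is $t=(q/p)^\kappa$ with $\kappa\ge1$, which lets adjustment multiply each log odds ratio by at most $\kappa$. This model is nonempty because it contains the law with constant $U$.

### 3.1 Parameter identification

Define

$$\overline D=\inf_{f,\lambda}\Big\{\mathbb E\big[t(Z)f(Z,Y)^2\big]+\sum_z\lambda(z)\{p(z)-q(z)\}\Big\}. \tag{4}$$

The infimum is over real vectors $\lambda$ and measurable $f\ge0$ such that

$$\{f(z,y)+f(z',y')\}^2\ \ge\ \Big\{\frac1{t(z)}-\frac1{t(z')}\Big\}\{y-\lambda(z)-y'+\lambda(z')\} \tag{5}$$

for all pairs of points in the support of $(Z,Y)$ in group 1. Let $-\underline D$ be the same quantity computed for the outcome $-Y$.

**Theorem 1 (Identified set).** *Suppose $\mathcal M(t)$ is nonempty. Then the set of values of $D$ is the finite closed interval $[\underline D,\overline D]$, both over $\mathcal M(t)$ and over $\mathcal M_0(t)$.*

See Appendix A.1. The worst case can always be taken to be group-blind, so the interactions allowed by (3) cost nothing. Problem (4) is convex in $(f^2,\lambda)$ and is a quadratic program for fixed $\lambda$. Every feasible pair $(f,\lambda)$ gives a valid bound.

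**Corollary 1 (Covariates).** *Let $t(x,z)$ be measurable and bounded away from zero and infinity. Suppose that the model is nonempty in every stratum and that $Y$ is integrable in group 1. The identified set of the overall disparity reduction is*

$$\big[E\{\underline D(X)\mid G=1\},\ E\{\overline D(X)\mid G=1\}\big].$$

### 3.2 Binary exposure and outcome

For binary $Z$, write $e_1=p(1)$, $e_0=q(1)$, $e_1^*=p_U(1)$ and $e_0^*=q_U(1)$. Label the levels so that $d=e_0-e_1>0$, and let

$$\rho=\frac{e_0(1-e_1)}{e_1(1-e_0)},\qquad t(0)=1,\qquad t(1)=\delta.$$

Here $\rho$ is the observed odds ratio and $\delta$ caps the adjusted one. The model is nonempty exactly when $\delta\ge\rho$, with necessity following from Theorem 3 below.

Suppose $Y$ is also binary, with positive cell probabilities $p_{zy}$ in group 1. Write $a\,\|\,b=ab/(a+b)$, with $0\,\|\,0=0$, and set

$$n_{1y}=(\delta-1)p_{1y},\qquad n_{0y}=(1-\delta^{-1})p_{0y},\qquad N_y=n_{1y}+n_{0y},$$

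$$r_y=n_{yy}/N_y,\qquad K=n_{11}\|n_{01}+n_{10}\|n_{00}.$$

**Theorem 2 (Explicit solution).** *Let $\delta\ge\rho$.*

*(a) The value $D=0$ is in the identified set if and only if $d\le K$. Equivalently, $\delta\ge\delta^*$, where $\delta^*$ is the unique solution of*

$$\mathbb E\big[\operatorname{expit}\{\log\delta^*+\operatorname{logit}P(Z=1\mid Y,G=1)\}\big]=e_0. \tag{6}$$

*(b) A value $D>0$ is in the identified set if and only if $D\le\min(d,\ n_{10}\|n_{01})$ and*

$$d\le K+D-\frac{r_0^2}{\ell}-\frac{r_1^2}{L-\ell},$$

*where*

$$L=\frac1D-\frac1{N_0}-\frac1{N_1},\qquad \ell=\operatorname{median}\Big\{\frac{r_0}{n_{10}},\ \frac{r_0L}{r_0+r_1},\ L-\frac{r_1}{n_{01}}\Big\}.$$

*(c) A value $D<0$ is in the identified set if and only if $-D$ satisfies (b) for the outcome $1-Y$.*

See Appendix A.2. Equation (6) gives a simple recipe for the critical parameter. Regress the exposure on the *outcome* in group 1, then raise the intercept until the fitted exposure rate equals that of group 0. The required increase is $\log\delta^*$.

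### 3.3 Comparison to the MSM

**Proposition 1.** *Let $Z$ be binary and $\delta>\rho$. Then $\mathcal M_0(t)$ contains a law under which $e_1^*=e_0^*=0$ with positive probability. Consequently:*

*(a) The restriction $\Lambda^{-1}\le w^*/w\le\Lambda$ holds throughout $\mathcal M_0(t)$ only if $\Lambda\ge(1-e_1)/(1-e_0)$.*

*(b) If $U$ is instead declared non-allowable, the counterfactual mean becomes $\mathbb E[e_0Y(1)+(1-e_0)Y(0)]$. For unrestricted real potential outcomes, its identified set over $\mathcal M_0(t)$ is the whole line.*

See Appendix A.3. Part (a) holds however close $\delta$ is to $\rho$, whereas our interval shrinks to a point in that limit. The bounds of Theorem 1 therefore cannot be recovered by choosing a suitable $\Lambda$. Part (b) arises because a policy that ignores $U$ exposes people who are never exposed in either group.

## 4 Amplification

### 4.1 A product bound for the bias

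Return to a general finite exposure and suppose $\mathbb E Y^2<\infty$. Let $m(Z)=\mathbb E[Y\mid Z]$ and $m(Z,U)=\mathbb E[Y\mid Z,U]$. Define

$$V=\mathbb E\Big[\frac{w(1-w)}{t(Z)}\Big],\qquad S=\mathbb E\big[t(Z)\{Y-m(Z)\}^2\big].$$

Both are determined by $t$ and the observed distribution. Define the weighted partial $R^2\in[0,1]$ of the confounder with the outcome by

$$R^2S=\mathbb E\big[t(Z)\{m(Z,U)-m(Z)\}^2\big].$$

**Theorem 3 (Non-collapsibility determines the weight error).** *Every law in $\mathcal M(t)$ satisfies*

$$\mathbb E\Big[\frac{(w^*-w)^2}{t(Z)}\Big]\le V,\qquad |D-D_{\rm obs}|\le\sqrt{R^2\,S\,V}. \tag{7}$$

*The first relation is an equality for every law in $\mathcal M_0(t)$. The second is then also an equality if $m(Z,U)=a(Z)+\beta/C$ for some function $a$ and constant $\beta$.*

See Appendix A.4. The second inequality is the Cauchy–Schwarz step of the variance-based methods in Section 2.3. What is new is that the weight-error factor is computed from $t$. The equality case is the additive working model of Shen et al., with the confounder measured on the scale $1/C$.

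If $t\propto q/p$, then $V=0$ and $D=D_{\rm obs}$. So a confounder does cancel when adjusting for it would not enlarge any odds ratio.

For a binary exposure, put $\Gamma=\delta/\rho$ and $\sigma_z^2=\operatorname{Var}(Y\mid Z=z,G=1)$. Direct substitution gives $V=d(1-\Gamma^{-1})(1-e_0)/(1-e_1)$, and hence

$$(D-D_{\rm obs})^2\le R^2\,d\,\big\{(\Gamma-1)e_0\sigma_1^2+(1-\Gamma^{-1})(1-e_0)\sigma_0^2\big\}. \tag{8}$$

### 4.2 The sharp constant near point identification

Let $H_z$ be the quantile function of $Y-m(z)$ given $Z=z$ in group 1. Define

$$s^2=\int_0^1\{e_0H_1+(1-e_0)H_0\}^2=e_0\sigma_1^2+(1-e_0)\sigma_0^2-e_0(1-e_0)\int_0^1(H_1-H_0)^2.$$

This is the variance of the Wasserstein barycenter (Agueh and Carlier 2011) of the two outcome distributions, weighted by the exposure rates of the reference group.

**Theorem 4 (Square-root law).** *Let $Z$ be binary with $d>0$, and let $\mathbb EY^2<\infty$. As $\Gamma\downarrow1$, both $\overline D-D_{\rm obs}$ and $D_{\rm obs}-\underline D$ equal*

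$$s\sqrt{d(\Gamma-1)}+o\big(\sqrt{\Gamma-1}\big).$$

See Appendix A.5. The models $\mathcal M(t)$ grow with $\delta$. So if $s>0$, the reduction is point identified *only* at $\delta=\rho$. Also, bound (8) with $R^2=1$ is sharp to first order exactly when the two outcome distributions are translates of each other.

### 4.3 Calibration

The parameter $\delta$ can be benchmarked by omitting an observed balanced covariate from the exposure regression and recording the change in the group coefficient.

It can sometimes be estimated. Suppose siblings share $(X,U)$, their exposures are conditionally independent, and (2) holds. Among pairs that differ in both group and exposure, the odds that the exposed sibling belongs to group 0 equal $\delta$. This is the conditional logit argument of Chamberlain (1980), and it needs no outcome data.

## 5 Application: a numerical illustration

We use a hypothetical single-stratum population, not the data of Shen et al. Take $e_1=0.6$ and $e_0=0.8$. In group 1, let the risk of ideation be $0.37$ with support and $0.57$ without it. The group 1 rate is then $0.45$ and $D_{\rm obs}=0.04$, as in their study, and $\rho=8/3$.

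| Adjusted odds ratio $\delta$ | Identified set (Theorem 2) | Bound (8) with $R^2=1$ |
|---|---|---|
| $8/3$ | $\{0.040\}$ | $\{0.040\}$ |
| $2.7$ | $[0.016,\ 0.062]$ | $[0.016,\ 0.064]$ |
| $3$ | $[-0.033,\ 0.110]$ | $[-0.036,\ 0.116]$ |
| $4$ | $[-0.098,\ 0.147]$ | $[-0.108,\ 0.188]$ |

Equation (6) gives $\delta^*\approx2.76$, so the sign of the reduction is fragile. The conclusion that most of a disparity of $0.25$ would remain is sturdier, since it still holds at $\delta=3$. By Proposition 1, covering even the second row with the MSM would require $\Lambda\ge2$.

## 6 Discussion

A confounder that acts alike in both groups can bias a decomposition, and the extent of non-collapsibility determines exactly how much. Because of the square-root law, a change in the exposure regression that looks negligible can conceal a substantial bias.

Our results concern identification, and we have not developed confidence intervals. For fixed $t$ within a stratum, each feasible point of (4) gives a bound that is a sum of two means, which offers a starting point. We have also assumed that the observed covariates are allowable and that $U$ does not reverse the exposure gap. Non-allowable covariates would link the strata, because they would share one policy $q_U$. Sharp bounds for that case remain open.

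## References

- Agniel D, Rubinstein M, Han L, Yu A, Finnerty MT, Horvitz-Lennon MV, Normand SLT (2026). Vector incremental treatment effects. arXiv:2611.00417.
- Agueh M, Carlier G (2011). Barycenters in the Wasserstein space. *SIAM J Math Anal* 43.
- Beiglböck M, Henry-Labordère P, Penkner F (2013). Model-independent bounds for option prices: a mass transport approach. *Finance Stoch* 17.
- Brown LD, Purves R (1973). Measurable selections of extrema. *Ann Stat* 1.
- Chamberlain G (1980). Analysis of covariance with qualitative data. *Rev Econ Stud* 47.
- Chernozhukov V, Cinelli C, Newey W, Sharma A, Syrgkanis V (2022). Long story short: omitted variable bias in causal machine learning. NBER working paper.
- Ding P, VanderWeele TJ (2016). Sharp sensitivity bounds for mediation under unmeasured mediator-outcome confounding. *Biometrika* 103.
- Gail MH, Wieand S, Piantadosi S (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika* 71.
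- Huang M, Pimentel SD (2025). Variance-based sensitivity analysis for weighting estimators results in more informative bounds. *Biometrika* 112.
- Jackson JW (2021). Meaningful causal decompositions in health equity research. *Epidemiology* 32.
- Kolotilin A, Corrao R, Wolitzky A (2025). Persuasion and matching: optimal productive transport. *J Polit Econ* 133.
- Levis AW, Kennedy EH, McClean A, Balakrishnan S, Wasserman L (2024). Stochastic interventions, sensitivity analysis, and optimal transport. arXiv:2411.14285.
- Neuhaus JM, Jewell NP (1993). A geometric approach to assess bias due to omitted covariates in generalized linear models. *Biometrika* 80.
- Ohnishi Y, Li F (2026). Sensitivity analysis for causal mediation: bridge score, sharp sensitivity bounds, and calibration. arXiv:2605.18724.
- Park S, et al. (2023). Sensitivity analysis for causal decomposition analysis: assessing robustness toward omitted variable bias. *J Causal Inference* 11.
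- Shen AA, Visoki E, Barzilay R, Pimentel SD (2025). A calibrated sensitivity analysis for weighted causal decompositions. *Stat Med*. arXiv:2407.00139.
- Shen S, Bacak V, Kennedy EH (2026). Sensitivity analysis for incremental effects, with application to a study of victimization & offending. arXiv:2601.17779.
- Sion M (1958). On general minimax theorems. *Pacific J Math* 8.

## Appendix A Proofs and Derivations

### A.1 Proof of Theorem 1 and Corollary 1

Write $\tilde y=y-\lambda(z)$, and use primes for quantities evaluated at $(z',y')$. For $f,f'\ge0$ and $A>0$, the Cauchy–Schwarz inequality and its equality case give

$$\inf\Big\{\frac{f^2}{\alpha}+\frac{f'^2}{\beta}:\ \alpha,\beta>0,\ \alpha+\beta=A\Big\}=\frac{(f+f')^2}{A}. \tag{9}$$

**Step 1: validity.** Take a law in $\mathcal M(t)$ and a feasible pair $(f,\lambda)$. By (3) and (1), $w^*$ is bounded, so $D$ is finite. By (1),

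$$D=\mathbb E[(1-w^*)\tilde Y]+\sum_z\lambda(z)\{p(z)-q(z)\}.$$

Condition on $U=u$. Let $\nu_+$ and $\nu_-$ have densities $(w^*-1)_+$ and $(1-w^*)_+$ with respect to the conditional law of $(Z,Y)$. By (1) they have a common mass $k$.

Consider two points with $w^*>1>w^{*\prime}$. Condition (3) gives $t>t'$ and $w^*/t\le w^{*\prime}/t'$. Hence $\alpha=(w^*-1)/t$ and $\beta=(1-w^{*\prime})/t'$ are positive and satisfy $\alpha+\beta\le1/t'-1/t$. By (5) and (9),

$$\tilde y'-\tilde y\le\frac{(f+f')^2}{\alpha+\beta}\le\frac{tf^2}{w^*-1}+\frac{t'f'^2}{1-w^{*\prime}}.$$

If $k>0$, integrate against $\nu_+\otimes\nu_-/k$ to obtain

$$\mathbb E[(1-w^*)\tilde Y\mid U=u]\le\mathbb E[tf^2\mid U=u].$$

If $k=0$, this inequality is immediate. Averaging over $u$ proves $D\le\overline D$. In particular, $\overline D>-\infty$.

**Step 2: minimax.** Let $I=[\min t,\max t]$. Let $\Pi$ be the set of laws $\pi$ of $(Z,Y,C)$ with $C\in I$ and with the observed group 1 marginal for $(Z,Y)$. This set is convex and weakly compact. For continuous $h:I\to\mathbb R$, put

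$$\mathcal L(\pi;h,\lambda)=E_\pi\Big[\Big(1-\frac{t(Z)}C\Big)\tilde Y+h(C)\{t(Z)-C\}\Big]+\sum_z\lambda(z)\{p(z)-q(z)\}.$$

The function $\mathcal L$ is affine in $\pi$ and in $(h,\lambda)$. It is continuous in $(h,\lambda)$ under the supremum norm. It is continuous in $\pi$ because $Y$ has a fixed integrable law. Sion's (1958) minimax theorem applies to such a function when one domain is compact and both are convex, and gives

$$\max_\pi\inf_{h,\lambda}\mathcal L=\inf_{h,\lambda}\max_\pi\mathcal L. \tag{10}$$

The inner infimum on the left is $-\infty$ unless

$$E_\pi[t(Z)\mid C]=C,\qquad E_\pi[1(Z=z)\,t(z)/C]=q(z)\ \text{ for all }z. \tag{11}$$

When (11) holds, it equals $E_\pi[(1-t(Z)/C)Y]$.

**Step 3: a feasible pair.** Choosing $C$ pointwise shows that

$$\max_\pi\mathcal L=\mathbb E\psi(Z,Y)+\sum_z\lambda(z)\{p(z)-q(z)\},$$

where

$$\psi(z,y)=\max_{c\in I}\big[(1-t(z)/c)\,\tilde y+h(c)\{t(z)-c\}\big].$$

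The choice $c=t(z)$ shows that $\psi\ge0$. Set $f=\sqrt{\psi/t}$. For $t>c>t'$, the definition of $\psi$ gives

$$\frac{f^2}{1/c-1/t}\ge c\,h(c)-\tilde y,\qquad \frac{f'^2}{1/t'-1/c}\ge\tilde y'-c\,h(c).$$

Add these inequalities and take the infimum over $c$ using (9). The result is (5), which is symmetric in its two points and trivial when $t=t'$. Thus both sides of (10) are at least $\overline D$. Since $\overline D>-\infty$, some $\pi$ satisfies (11) and has $E_\pi[(1-t(Z)/C)Y]\ge\overline D$.

**Step 4: attainment.** Give $U$ the law of $C$ under $\pi$ in both groups. Set

$$p_u(z)=\pi(z\mid u),\qquad q_u(z)=t(z)p_u(z)/u.$$

By (11), $q_u$ is a probability distribution whose average is $q$. In group 1, given $U=u$, draw each $Y(z)$ from $\pi(\cdot\mid z,u)$ independently of $Z$. Set $Y(z)=0$ where $p_u(z)=0$. In group 0, draw $Y(z)$ from its observed law given $Z=z$, independently of $(Z,U)$.

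This law belongs to $\mathcal M_0(t)$ and has $D\ge\overline D$. By Step 1, equality holds. Replacing $Y$ by $-Y$ treats the lower endpoint. Mixing the two extremal laws, with the mixture label included in $U$, attains every intermediate value.

**Step 5: covariates.** Integrating the stratum bounds gives validity. For attainment we use Brown and Purves (1973, Corollary 1). It provides a Borel maximizing selection for a Borel function on a Borel subset of a product of Polish spaces, when the sections are compact and the function is continuous on each.

Here the pairs $(x,\pi)$ satisfying the marginal constraint and (11) are defined by countably many Borel conditions. The sections are compact and the objective is continuous on them. Apply Step 4 to the selected laws, and mix as before. ∎

### A.2 Proof of Theorem 2

By Theorem 1 we may work in $\mathcal M(t)$. Write $P=e_1^*$ and $Q=e_0^*$. Condition (3), together with equality of supports, is equivalent to

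$$0\le Q-P\le\frac{(\delta-1)P(1-P)}{\delta P+1-P}=\{(\delta-1)P\}\,\big\|\,\{(1-\delta^{-1})(1-P)\}. \tag{12}$$

The operation $\|$ is nondecreasing, concave and homogeneous, and hence superadditive.

**Step 1: reduction to four types.** We claim that $D$ is attainable exactly when there are nonnegative numbers $\alpha_{jk},\beta_{jk},s_{jk}$, for $j,k\in\{0,1\}$, such that

$$\sum_k\alpha_{jk}\le n_{1j},\quad \sum_j\beta_{jk}\le n_{0k},\quad s_{jk}\le\alpha_{jk}\|\beta_{jk},\quad \sum_{j,k}s_{jk}=d,\quad D=s_{01}-s_{10}. \tag{13}$$

For necessity, we may take $Y(1)$, $Y(0)$ and $Z$ to be mutually independent given $U$, since this changes neither $D$ nor the observed law. Let $J_{jk}$ indicate the event $\{Y(1)=j,\ Y(0)=k\}$, and set

$$\alpha_{jk}=(\delta-1)\mathbb E[PJ_{jk}],\quad \beta_{jk}=(1-\delta^{-1})\mathbb E[(1-P)J_{jk}],\quad s_{jk}=\mathbb E[(Q-P)J_{jk}].$$

Then (13) follows from (12) and Jensen's inequality.

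For sufficiency, enlarge the $\alpha_{jk}$ and $\beta_{jk}$ until the first two constraints are equalities. Let $U=(j,k)$ have probability

$$\omega_{jk}=\frac{\alpha_{jk}}{\delta-1}+\frac{\beta_{jk}}{1-\delta^{-1}}.$$

On this event, set $Y(1)=j$, $Y(0)=k$, $P=\alpha_{jk}/\{(\delta-1)\omega_{jk}\}$ and $Q=P+s_{jk}/\omega_{jk}$. This law satisfies (12) and reproduces the data.

**Step 2: opposite effects can be removed.** Suppose $D\ge0$ and $s_{10}=s>0$. Shrink the allocations so that $s_{jk}=\alpha_{jk}\|\beta_{jk}$. Remove the whole allocation $(\alpha,\beta)$ of type 10. Also remove a fraction $s/s_{01}$ of the allocation of type 01, and call it $(\alpha',\beta')$.

Give $(\alpha,\beta')$ to type 11 and $(\alpha',\beta)$ to type 00. This respects the first two constraints in (13). The reciprocals of $\alpha\|\beta'$ and $\alpha'\|\beta$ sum to $2/s$, so

$$\alpha\|\beta'+\alpha'\|\beta\ge2s.$$

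By superadditivity we can raise $s_{11}+s_{00}$ by $2s$, while $s_{01}$ and $s_{10}$ each fall by $s$. We may therefore assume $s_{10}=0$.

**Step 3: optimization.** For $D=0$, (13) now reduces to $d\le K$. By the equality in (12), the left side of (6) evaluated at $\delta$ is $e_1+K$. It increases continuously and strictly from $e_1$ to 1 as $\delta$ ranges over $[1,\infty)$. This proves (a).

For $D>0$, we need $D\le d$. We also need some $\alpha\le n_{10}$ and $\beta\le n_{01}$ with $\alpha\|\beta=D$ and

$$d\le D+(n_{10}-\alpha)\|n_{00}+n_{11}\|(n_{01}-\beta). \tag{14}$$

Put $\ell=1/\alpha-1/N_0$, so that $1/\beta-1/N_1=L-\ell$. Then

$$(n_{10}-\alpha)\|n_{00}=n_{00}-\frac{n_{00}^2}{N_0-\alpha}=n_{10}\|n_{00}-\frac{r_0^2}{\ell}.$$

Likewise, $n_{11}\|(n_{01}-\beta)=n_{11}\|n_{01}-r_1^2/(L-\ell)$.

The limits on $\alpha$ and $\beta$ become $r_0/n_{10}\le\ell\le L-r_1/n_{01}$. This interval is nonempty exactly when $D\le n_{10}\|n_{01}$. The convex function $r_0^2/\ell+r_1^2/(L-\ell)$ has its unconstrained minimum at $r_0L/(r_0+r_1)$. Projecting this point onto the interval proves (b). Replacing $Y$ by $1-Y$ changes the sign of $D$, which proves (c). ∎

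### A.3 Proof of Proposition 1

Let $g_\delta(v)=\delta v/(\delta v+1-v)$. Take $U$ to be Bernoulli($\gamma$) in both groups, with $e_1^*=Ue_1/\gamma$ and $e_0^*=g_\delta(e_1^*)$. The mean of $e_0^*$ is $\gamma g_\delta(e_1/\gamma)$. This equals $e_1<e_0$ at $\gamma=e_1$ and exceeds $e_0$ at $\gamma=1$. It therefore equals $e_0$ for some $\gamma\in(e_1,1)$.

Draw each $Y(z)$ independently from its observed law given $Z=z$ in the relevant group. On $\{U=0\}$ we have $Z=0$ and $w^*=1$, so $w^*/w=(1-e_1)/(1-e_0)$. This proves (a).

On that event $Y(1)$ is never observed. It can be replaced by any constant without changing the observed law, which proves (b). ∎

### A.4 Proof of Theorem 3

By (1),

$$\mathbb E\frac{(w^*-w)^2}{t}=\mathbb E\frac{w^{*2}-w^2}{t}=V+\mathbb E\frac{(w^*-1)w^*}{t}=V+\mathbb E\operatorname{Cov}\Big(w^*,\frac{w^*}t\,\Big|\,U\Big).$$

Given $U$, condition (3) makes $w^*$ a nondecreasing function of $t$, and $w^*/t$ a nonincreasing one. The covariance is therefore at most zero. Under (2), $w^*/t=1/C$ is constant given $U$, so the covariance vanishes.

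Equation (1) also gives

$$D_{\rm obs}-D=\mathbb E[(w^*-w)\{m(Z,U)-m(Z)\}].$$

Cauchy–Schwarz now yields the second inequality in (7). If (2) holds and $m(Z,U)=a(Z)+\beta/C$, then $m(Z,U)-m(Z)=\beta(w^*-w)/t$, which is the equality case. ∎

### A.5 Proof of Theorem 4

By Theorem 1 it suffices to consider group-blind laws. Put $\varepsilon=\Gamma-1$, $P=e_1^*$, $Q=e_0^*$ and

$$B=\frac1C=\frac1{1+(\delta-1)P},\qquad b=\frac{1-e_0}{1-e_1}.$$

Then $Q=\delta PB$ and $1-Q=(1-P)B$. Also $\rho e_1b=e_0$ and $1/b=1+(\rho-1)e_1$.

In this proof let $\tilde Y(z)=Y(z)-m(z)$ and $\tilde Y=\tilde Y(Z)$. Define

$$T=\delta P\tilde Y(1)+(1-P)\tilde Y(0).$$

Since $\mathbb E[t(Z)\tilde Y]=0$, every constant $b'$ satisfies

$$D_{\rm obs}-D=\mathbb E[B\,t(Z)\tilde Y]=\mathbb E[(B-b')T]. \tag{15}$$

Moreover, $\mathbb E[B\mid Z]=w/t$, which equals $b$ at $Z=0$ and $b/\Gamma$ at $Z=1$. Theorem 3 therefore gives

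$$\mathbb E[(B-b)^2C]=\mathbb E[(B-b)^2t(Z)]=V+\delta e_1b^2(1-\Gamma^{-1})^2=db\,\varepsilon+O(\varepsilon^2). \tag{16}$$

**Upper bound.** Take any sequence of group-blind laws with $\varepsilon\to0$. By (16), $B\to b$ in probability. Hence $Q=\delta(1-B)/(\delta-1)\to e_0$ in probability. Expanding the square,

$$\mathbb E[BT^2]=\delta\,\mathbb E[ZQ\tilde Y^2]+\mathbb E[(1-Z)(1-Q)\tilde Y^2]+2\,\mathbb E[Q(1-P)\tilde Y(1)\tilde Y(0)].$$

The law of $(Z,\tilde Y)$ is fixed and $Q$ is bounded. So the first two terms tend to $e_0^2\sigma_1^2/b$ and $(1-e_0)^2\sigma_0^2/b$.

For the third term, reweight the distribution by $Q(1-P)=\delta P(1-Q)$. The total mass tends to $e_0(1-e_0)/b$. For any $\phi$ of at most quadratic growth,

$$\mathbb E[Q(1-P)\phi(\tilde Y(0))]=\mathbb E[(1-Z)Q\phi(\tilde Y)],$$

$$\mathbb E[Q(1-P)\phi(\tilde Y(1))]=\delta\,\mathbb E[Z(1-Q)\phi(\tilde Y)].$$

Thus the normalized marginals of $\tilde Y(0)$ and $\tilde Y(1)$ converge weakly, together with their second moments, to the observed centered laws. Their quantile functions converge in $L^2$ to $H_0$ and $H_1$.

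The expectation of a product is at most the integral of the product of the quantile functions. Hence $\limsup\mathbb E[BT^2]\le s^2/b$. By (15), (16) and Cauchy–Schwarz,

$$(D-D_{\rm obs})^2\le\mathbb E[(B-b)^2C]\ \mathbb E[BT^2]\le d\,s^2\varepsilon+o(\varepsilon).$$

**Lower bound.** We may assume $s>0$. Let $U$ be uniform on $(0,1)$, and let $\xi(U)$ be bounded with mean 0 and variance 1. For small $\eta\ge0$, put $P=e_1-\eta\xi(U)$.

The equation $\mathbb E g_\delta(P)=e_0$ defines $\delta$ as a continuous function of $\eta$. This function equals $\rho$ at $\eta=0$, and exceeds $\rho$ for $\eta>0$ because $g_\rho$ is strictly concave. So every small $\varepsilon$ arises from some $\eta$, and $\eta$ can be chosen to tend to zero with $\varepsilon$.

Let $F_z$ be the distribution function of $U$ given $Z=z$ in group 1, and set $\tilde Y(z)=H_z\{F_z(U)\}$. This reproduces the observed outcome laws. The density of $F_z$ is $1+O(\eta)$ uniformly. Approximating $H_z$ by continuous functions then shows that $H_z\circ F_z\to H_z$ in $L^2$. Therefore

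$$T\to b^{-1}\{e_0H_1(U)+(1-e_0)H_0(U)\}\quad\text{in }L^2.$$

Take $b'=1/\{1+(\delta-1)e_1\}=b+O(\varepsilon)$. Since $C\to1/b$ uniformly, (16) gives

$$\|B-b'\|_2=b\sqrt{d\varepsilon}\,\{1+o(1)\}.$$

Also $B-b'=(\delta-1)Bb'\eta\,\xi(U)$, so $(B-b')/\|B-b'\|_2\to\xi(U)$ uniformly. By (15),

$$\frac{D_{\rm obs}-D}{\sqrt{d\varepsilon}}\to\int_0^1\xi\,\{e_0H_1+(1-e_0)H_0\}.$$

Bounded standardized functions $\xi$ can approximate $\pm\{e_0H_1+(1-e_0)H_0\}/s$ in $L^2$. The limit can therefore be made arbitrarily close to $s$ or to $-s$, which matches the upper bound at both endpoints. ∎
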